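\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\wg}{\mathsf{wgap}}
\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Oracle Complexity of the Duality Gap\\ Under the Weak Growth Condition}
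\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the $(q,r)$-weak growth condition of Pe\~na~\cite{Pena}, the generalized Frank-Wolfe method finds an $\varepsilon$-optimal solution in $O(\varepsilon^{-(1-r)/(q-1)})$ iterations. Zhao~\cite{Zhao} proved the same bound for the duality gap when $r+q>2$. We show that this threshold applies to every first-order method. If $r+q\le 2$, then any randomized method needs $\Omega(n)$ oracle calls in dimension $n$ to bring the duality gap below a fixed constant, although the primal problem has dimension-free complexity. We also show that for $1<q\le 2$, the bounds of Pe\~na and Zhao are optimal among all first-order methods.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the complexity of the convex composite problem
\begin{equation}\label{eq:P}
P^*:={\min}_{x\in\R^n}\,\{P(x):=f(x)+\Psi(x)\}\tag{P}
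\end{equation}
and of its Fenchel dual. Here $f,\Psi:\R^n\to\R\cup\{+\infty\}$ are proper, closed and convex, and
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\dom\Psi$ has an open neighborhood on which $f$ is differentiable;
\item\label{A2} $\ip{g}{\cdot}+\Psi$ attains its minimum for every $g\in\R^n$.
\end{enumerate}
This is the setting of the generalized Frank-Wolfe (FW) method~\cite{FW,Bach,Nesterov}, whose iteration is
\begin{equation}\label{eq:FW}
s_k\in{\argmin}_{s}\,\{\ip{\nabla f(x_k)}{s}+\Psi(s)\},\qquad x_{k+1}:=x_k+\theta_k(s_k-x_k),\qquad\theta_k\in[0,1].
\end{equation}

Pe\~na~\cite{Pena} introduced an affine-invariant hypothesis on~\eqref{eq:P}, the $(q,r)$-weak growth condition, where $q>1$ and $r\in[0,1)$. It covers the settings of~\cite{GH,Kerdreux}. Under this condition, the FW method with line search reaches a sub-optimality gap of $\varepsilon$ in $O(\varepsilon^{-p})$ iterations, where
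\[
p:=\frac{1-r}{q-1}.
\]
In practice the method is stopped by a duality gap, which proves near-optimality without any knowledge of the growth constants. Zhao~\cite{Zhao} showed that $O(\varepsilon^{-p})$ iterations also give a duality gap of $\varepsilon$, provided that $r+q>2$. The restriction enters through a scalar recursion, and the behavior of the FW duality gaps for $r+q\le2$ is left open in~\cite{Zhao}.

We ask a question about the problem class rather than the method: \emph{under the weak growth condition, what does a small duality gap cost the best first-order method, and is it more than the cost of a near-optimal solution?} We allow randomized methods that know $\Psi$ completely and may query $f$ anywhere. Let $N_{\rm opt}(\varepsilon)$ and $N_{\rm gap}(\varepsilon)$ be the numbers of queries needed, uniformly over the dimension, for a sub-optimality gap and a duality gap of $\varepsilon$ (cf.~Definition~\ref{def:complexity}). For $1<q\le 2$ and all small $\varepsilon$, we prove that
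\begin{equation}\label{eq:main}
N_{\rm opt}(\varepsilon)=\Theta(\varepsilon^{-p}),\qquad
N_{\rm gap}(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-p})&\text{if } r+q>2,\\ +\infty&\text{if } r+q\le2.\end{cases}
\end{equation}
Thus above the threshold the FW method is optimal, and at or below it no method has any dimension-free guarantee. The upper bounds are essentially those of~\cite{Pena,Zhao}. Our contribution is the two lower bounds (Theorems~\ref{thm:dual} and~\ref{thm:primal}), which already hold when $\Psi$ is the indicator function of a polytope. For indicator functions we also settle the range $q>2$, where the condition forces $f$ to be affine on the feasible set (Theorem~\ref{thm:rigid}).

Earlier work might suggest otherwise on both counts. First, on the standard classes of convex problems, methods can usually be equipped with accuracy certificates at no loss in their rate; see Nemirovski, Onn and Rothblum~\cite{NOR} and, for unconstrained problems, Grimmer and Wang~\cite{GW}. Second, the FW method is not optimal in the best-known example of weak growth, namely a smooth strongly convex function on a strongly convex set. There its rate is $k^{-2}$~\cite{GH}, whereas Pokutta~\cite{Pokutta} attains $k^{-4}$ with the same oracles.

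The known lower bounds on curved sets either follow the FW trajectory~\cite{Halbey1,Halbey2} or count linear minimizations over an unknown set~\cite{GL,Pokutta}, and they concern the sub-optimality gap. The closest precedent for Theorem~\ref{thm:primal} is due to Guzm\'an and Nemirovski~\cite{GN} (see~\cite{DG} for randomized methods). Their bound for H\"older smooth functions on a cube gives the case $r=0$ up to a logarithmic factor. Both of our constructions use the idea, from~\cite{NY,GN}, of a locally smoothed maximum of affine functions that are revealed one at a time. The new ingredient is to make the FW direction run along the kinks of this maximum. In Theorem~\ref{thm:dual}, this lets us keep the kinks too sharp to be found while the growth constant stays bounded.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{Pena,Zhao}. The dual objective is $d(u):=f^*(u)+\Psi^*(-u)$, where conjugates are taken over $\R^n$. Under~\ref{A1} and~\ref{A2}, both $P$ and $d$ attain their minima, and $d^*:=\min d=-P^*$. Put
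\[
\subopt(x):=P(x)-P^*,\qquad \gap(x,u):=P(x)+d(u)=\subopt(x)+d(u)-d^*.
\]
Let $x\in\dom\Psi$ and $g:=\nabla f(x)$. We call any minimizer $s$ of $\ip{g}{\cdot}+\Psi$ an \emph{FW point} at $x$. The Wolfe gap is
\[
\wg(x):=\ip{g}{x-s}+\Psi(x)-\Psi(s)=\gap(x,g),
\]
and it vanishes exactly when $x$ is optimal. For a convex function $F$ that is differentiable at $x$, write $D_F(x',x):=F(x')-F(x)-\ip{\nabla F(x)}{x'-x}$. With $x':=x+\theta(s-x)$, define
\[
D(x,s,\theta):=D_f(x',x)+\Psi(x')-(1-\theta)\Psi(x)-\theta\Psi(s),
\]
so that
\begin{equation}\label{eq:identity}
P(x')=P(x)-\theta\,\wg(x)+D(x,s,\theta).
\end{equation}
If $\Psi$ is the indicator function $\iota_\calC$ of a set $\calC$, then $D(x,s,\theta)=D_f(x',x)$.

\begin{definition}[Pe\~na~\cite{Pena}]
Let $q>1$ and $r\in[0,1)$. Problem~\eqref{eq:P} satisfies the \emph{$(q,r)$-weak growth condition} with constant $M$ if for every $x\in\dom\Psi$, every FW point $s$ at $x$ and every $\theta\in[0,1]$,
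\begin{equation}\label{eq:weak}
D(x,s,\theta)\,\subopt(x)^{1-r}\le\frac{M\theta^q}{q}\,\wg(x).
\end{equation}
It satisfies the \emph{$(q,r)$-strong growth condition} if $D(x,s,\theta)\le (M\theta^q/q)\,\wg(x)^r$ for all such $x,s,\theta$.
\end{definition}

The strong condition implies the weak one, since $\subopt\le\wg$. Multiplying $f$ and $\Psi$ by $c>0$ multiplies $M$ by $c^{1-r}$, so we may normalize $M=1$.

A \emph{method} is given $q$, $r$, $\Psi$ and a point $x_0\in\dom\Psi$, and it queries points of $\R^n$ one after another. The oracle returns the value and gradient of $f$, or a fixed error symbol if $f$ is not differentiable at the query. Each query, and the final output, is an arbitrary measurable function of a random seed and the earlier answers.

\begin{definition}\label{def:complexity}
Let $\calW(q,r)$ consist of all triples $(f,\Psi,x_0)$, in all dimensions, that satisfy~\ref{A1}, \ref{A2}, \eqref{eq:weak} with $M=1$, and $\subopt(x_0)\le1$. Let $N_{\rm opt}(\varepsilon)$ be the least $N$ for which some method with at most $N$ queries outputs $\hat x$ with $\subopt(\hat x)\le\varepsilon$, with probability at least $1/2$, on every member of $\calW(q,r)$. Define $N_{\rm gap}(\varepsilon)$ likewise for an output $(\hat x,\hat u)$ with $\gap(\hat x,\hat u)\le\varepsilon$. The value is $+\infty$ if no such $N$ exists.
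\end{definition}

The upper bounds rest on the following result.

\begin{lemma}[{\cite[Lemma~3.1]{Zhao}}]\label{lem:zhao}
Let $c,p>0$. Suppose that $G_k\ge h_k>0$ and $h_k-h_{k+1}\ge c\,G_kh_k^p$ for $0\le k\le K$, and that $h_{K+1}\ge0$. Then $h_k\le(cpk)^{-1/p}$ for $1\le k\le K$. If $p<1$, then also $\min_{i\le k}G_i\le\frac{p}{1-p}\big(\frac{2}{cpk}\big)^{1/p}$.
\end{lemma}

The bounds in~\cite{Pena,Zhao} count iterations, so we check that the line search does not change the order of the number of queries.

\begin{lemma}\label{lem:upper}
We have $N_{\rm opt}(\varepsilon)=O(\varepsilon^{-p})$, and if $r+q>2$, then $N_{\rm gap}(\varepsilon)=O(\varepsilon^{-p})$.
\end{lemma}

\begin{proof}
Run~\eqref{eq:FW}, write $h_k:=\subopt(x_k)$ and $G_k:=\wg(x_k)$, and stop if $G_k=0$. Keep a trial step $\theta$ that starts at $1$ and is never increased. Accept it if it decreases $P$ by at least $(1-1/q)\theta G_k$; otherwise halve it and try again. By~\eqref{eq:identity} and~\eqref{eq:weak}, every $\theta\le h_k^p$ is accepted. Since $h_0\le1$ and $h_k$ decreases, we always have $\theta\ge h_k^p/2$. Hence Lemma~\ref{lem:zhao} applies with $c=(1-1/q)/2$, and it bounds the number of accepted steps. (Note that $p<1$ if and only if $r+q>2$.)

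At most $1+p\log_2(1/h)$ trials are rejected while $h_k\ge h$. For $N_{\rm opt}$, take $h=\varepsilon$. For $N_{\rm gap}$, take $h=(c\varepsilon)^{1/(1-p)}$, because $G_k>\varepsilon$ implies $h_k\ge c\varepsilon h_k^p$.
\end{proof}

We write $t_+:=\max\{t,0\}$ (entrywise for vectors), $\one$ for the all-ones vector and $e_i$ for the unit vectors.

\section{Complexity of the Duality Gap in the Regime $r+q\le2$}\label{sec:dual}

Throughout this section $r+q\le2$, so that $0<q-1\le1-r\le1$. We first present a smoothing lemma and use it to define a random instance. We then verify the weak growth condition, and finally bound what a method can learn about the instance.

\subsection{A Key Smoothing Lemma}

Fix $\eta\in(0,1)$. For a vector $v$ of any length, define
\[
\Lambda(v):=\inf_{t>0}\Big\{t+\frac{\|(v-t\one)_+\|_2^2}{2\eta t}\Big\}.
\]

\begin{lemma}\label{lem:smooth}
The function $\Lambda$ is convex and $1$-Lipschitz with respect to $\|\cdot\|_\infty$, and $\Lambda(v)=0$ if $\max_\alpha v_\alpha\le0$. If $\max_\alpha v_\alpha>0$, then the infimum is attained at a unique $t$, and the following hold, where an index $\alpha$ is called \emph{active} if $v_\alpha>t$.
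\begin{enumerate}[label=(\roman*)]
\item $t\le\Lambda(v)\le\max_\alpha v_\alpha\le(1+\eta)t$.
\item $\Lambda$ is differentiable at $v$ with gradient $\pi:=(v-t\one)_+/(\eta t)$, and $1-\eta\le\|\pi\|_1\le1$.
\item Deleting inactive entries of $v$ does not change $t$, $\Lambda(v)$ or the nonzero entries of $\pi$.
\item For every $v'$ and every $t'>0$,
\[
D_\Lambda(v',v)\le\frac{t'}{2\eta}\sum_{\alpha:\;v_\alpha>t\ \text{or}\ v'_\alpha>t'}\Big(\frac{v'_\alpha}{t'}-\frac{v_\alpha}{t}\Big)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The expression in braces is $t\psi(v/t)$, where $\psi(z):=1+\|(z-\one)_+\|_2^2/(2\eta)$. It is jointly convex in $(v,t)$ and positive, so $\Lambda$ is convex and finite. If $\max v_\alpha\le0$, it equals $t$, and $\Lambda(v)=0$.

Let $\max v_\alpha>0$. The derivative in $t$ is
\[
\psi(v/t)-\ip{\pi}{v/t}=1-\|\pi\|_1-\tfrac{\eta}{2}\|\pi\|_2^2 .
\]
It increases strictly from $-\infty$ to $1$ on $(0,\max v_\alpha]$ and equals $1$ afterwards, so it has a unique zero. The equation for this zero gives (iii) and the bounds on $\|\pi\|_1$. In (i), the first inequality is clear, the second follows by testing $t=\max v_\alpha$, and the third says that $\|\pi\|_\infty\le1$. At $v$, the convex function $\Lambda$ is touched from above by the differentiable function $t\psi(\cdot/t)$, which proves (ii). Thus $\|\nabla\Lambda\|_1\le1$ almost everywhere, and the Lipschitz bound follows.

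Finally, the equation for $t$ also gives $\Lambda(v)=\ip{\pi}{v}$, and hence
\[
D_\Lambda(v',v)=\Lambda(v')-\ip{\pi}{v'}\le t'\big[\psi(v'/t')-\ip{\pi}{v'/t'}\big]=t'D_\psi(v'/t',v/t).
\]
The function $\psi$ is separable, and each summand has a $(1/\eta)$-Lipschitz derivative and vanishes on $(-\infty,1]$. This proves (iv).
\end{proof}

\subsection{The Hard Instances}\label{sec:instances}

Let $n\ge2$, $N:=\lfloor n/2\rfloor$ and $b:=\one/(4n)\in\R^n$. The variable is $z=(x,y)\in\R^n\times\R$, and $\Psi:=\iota_\calC$, where
\[
\calC:=\calC_0\times\{0\},\qquad \calC_0:=\{x\in\R^n:\|x\|_\infty+\ip{b}{x}\le1\}.
\]
Since $\|b\|_1=1/4$, we have
\begin{equation}\label{eq:sandwich}
[-4/5,4/5]^n\subseteq\calC_0\subseteq[-4/3,4/3]^n.
\end{equation}

On $\calC$, the objective will be a small perturbation of $\|x\|_\infty-\ip{b}{x}$. Away from its kinks this function has the gradients $\pm e_i-b$, and no convex combination of $n/2$ of them is close to zero. (This is a dual version of the sparsity argument in~\cite{Jaggi}.) The perturbation must make the function differentiable, hide the kinks and the minimizer, and prevent a dual solution from being guessed.

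Let $\tau>0$. We write $O_n(\cdot)$ for bounds whose constants depend only on $n$, and all statements in this section hold once $\tau$ is small enough in terms of $n$ alone. Set
\[
\kappa:=\tau^3,\qquad\delta:=\tau^4,\qquad\eta:=\tau^5,\qquad\gamma:=\tau^{9(N+1)},
\]
so that $\kappa^2/\eta=\eta/\delta=\delta/\kappa=\tau$. Let $\lambda_j:=1-j\delta$ for $0\le j\le N$, let $c_j:=\tau^{9(j+1)}$ for $0\le j<N$, and let $c_N:=0$. The hidden parameters are independent and uniformly distributed on the intervals
\[
w_i\in[1,1+\delta],\quad\mu_i\in[0,1]\quad(1\le i\le n),\qquad\xi_j\in[0,1/8]\quad(1\le j\le N).
\]
Define the centers $a_0:=0$ and $a_j:=a_{j-1}+\xi_jc_{j-1}(e_1-e_2)$, put $a:=a_N$, and define the seminorm
\[
\nu(x,y):={\max}_i\,|w_ix_i+\mu_iy|+\kappa\|x\|_1 .
\]
For $0\le k\le j\le N$, we have
\begin{equation}\label{eq:centers}
\ip{b}{a_j}=0,\qquad\|a_j-a_k\|_\infty\le c_k/4,\qquad\nu(a_j-a_k,0)\le c_k/2.
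\end{equation}

A \emph{piece} is an index $\alpha=(j,i,\sigma_0,\sigma)$, with \emph{level} $j\in\{0,\ldots,N\}$, \emph{coordinate} $i\in\{1,\ldots,n\}$, and signs $\sigma_0\in\{\pm1\}$ and $\sigma\in\{\pm1\}^n$. Its affine function is
\[
\ell_\alpha(x,y):=\lambda_j\Big[\sigma_0\big(w_i(x-a_j)_i+\mu_iy\big)+\kappa\ip{\sigma}{x-a_j}\Big]-c_j .
\]
The number of pieces depends only on $n$, and the maximum of $\ell_\alpha$ over the pieces of level $j$ is $\lambda_j\nu(x-a_j,y)-c_j$. Let $\ell:=(\ell_\alpha)_\alpha$ and $\zeta:=\sum_ib_i\mu_i/w_i$, and define
\begin{equation}\label{eq:f}
F(z):=\Lambda(\ell(z)),\qquad E(z):=F(z)-\ip{b}{x}-\zeta y,\qquad f(z):=H(E(z))+\zeta y.
\end{equation}
Here $H:\R\to\R$ is the convex nondecreasing function with
\[
H(0)=0,\qquad H'(t)=\min\big\{1,\big((t-\gamma)_+/\gamma\big)^{q-1}\big\}.
\]
It vanishes for $t\le\gamma$, and $H(t)=t-(2-1/q)\gamma$ for $t\ge2\gamma$.

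The function $f$ is clearly convex. For each $j$, \eqref{eq:centers} gives
\begin{equation}\label{eq:tilt}
|\ip{b}{x}+\zeta y|=\Big|\sum_i\frac{b_i}{w_i}\big(w_i(x-a_j)_i+\mu_iy\big)\Big|\le\tfrac14\,\nu(x-a_j,y).
\end{equation}
By Lemma~\ref{lem:smooth}, $f$ is differentiable wherever $\max_\alpha\ell_\alpha>0$. At any other point, $F=0$ and the pieces of level $N$ force $\nu(x-a,y)=0$. Then $E=0$ by~\eqref{eq:tilt}, and $f=\zeta y$ nearby. So $f$ is differentiable on $\R^{n+1}$. Finally, \eqref{eq:centers} shows that
\begin{equation}\label{eq:apex}
\ell_\alpha(a,0)\le-c_j/2\le0\qquad\text{for every piece $\alpha$ of level $j$}.
\end{equation}
Hence $E(a,0)=f(a,0)=0$. As $f\ge0$ on $\calC$, we get $P^*=d^*=0$.

\subsection{Verifying the Weak Growth Condition}

\begin{lemma}\label{lem:growth}
For all values of the hidden parameters, $0\le f\le2$ on $\calC$, and the $(q,r)$-weak growth condition holds with $M=2500$.
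\end{lemma}

\begin{proof}
We set $y=0$ and drop this coordinate. If $f(x)=0$, both claims are trivial at $x$. So fix $x\in\calC_0$ with $f(x)>0$, and an FW point $s$ at $x$. Put
\[
\bar x:=x-a,\qquad\rho:=\|\bar x\|_\infty\in(0,3/2],\qquad J:=\{k:|\bar x_k|\ge\rho/2\},\qquad v:=\ell(x),
\]
and let $t$ and $\pi$ be as in Lemma~\ref{lem:smooth}.

\smallskip\noindent\emph{Step 1: the gradient.} For a piece $\alpha=(j,i,\sigma_0,\sigma)$, we have
\begin{equation}\label{eq:piece}
\nabla\ell_\alpha=\sigma_0e_i+\kappa\sigma+O_n(\delta),\qquad v_\alpha\le\sigma_0\bar x_i+O_n(\kappa)\rho-c_j/2,
\end{equation}
where the inequality uses~\eqref{eq:apex}. Some piece of level $N$ has $v_\alpha\ge\lambda_N\rho$. Hence both $t$ and $F(x)$ equal $(1+O_n(\kappa))\rho$. It also follows from~\eqref{eq:piece} that
\begin{equation}\label{eq:near}
v_\alpha\ge0.6\rho\quad\Longrightarrow\quad i\in J\ \text{ and }\ \sigma_0=\sign\bar x_i.
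\end{equation}

Suppose that $\alpha$ is active. Then $c_j=O_n(\kappa)\rho$ by~\eqref{eq:piece}, so $\|a_j-a\|_\infty\le\rho/4$. For $k\in J$, the number $(x-a_j)_k$ therefore has the sign of $\bar x_k$ and modulus at least $\rho/4$. If $\sigma_k\ne\sign\bar x_k$, flipping $\sigma_k$ would increase $v_\alpha$ by at least $\kappa\rho/4>\eta t$, contrary to Lemma~\ref{lem:smooth}(i). Thus $\sigma_k=\sign\bar x_k$ for all $k\in J$.

Up to an error $O_n(\delta)$, the gradient $\hat g:=\nabla F(x)=\sum_\alpha\pi_\alpha\nabla\ell_\alpha$ is a convex combination of the vectors $\sigma_0e_i+\kappa\sigma$ of the active pieces. By~\eqref{eq:near}, the terms $\sigma_0e_i$ do not cancel. Therefore
\begin{equation}\label{eq:ghat}
\big|\|\hat g\|_1-1\big|\le n\kappa+O_n(\delta),\qquad \hat g_k\sign\bar x_k\ge\kappa-O_n(\delta)\quad\forall\,k\in J.
\end{equation}

\smallskip\noindent\emph{Step 2: the FW point.} Let $E_0:=E(x)>\gamma$. Then $\nabla f(x)=H'(E_0)(\hat g-b)$ with $H'(E_0)>0$ and $\hat g\ne b$. So $s$ minimizes the nonzero linear function $\ip{\hat g-b}{\cdot}$ over $\calC_0$, and $s\ne0$. The KKT conditions give a multiplier $\beta>0$ with
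\[
-\big(\hat g+(\beta-1)b\big)\in\beta\,\partial\|\cdot\|_\infty(s).
\]
In particular $\|\hat g+(\beta-1)b\|_1=\beta$, and so $|\beta-1|\le|\|\hat g\|_1-1|+|\beta-1|/4$. By~\eqref{eq:ghat}, each entry of $(\beta-1)b$ has modulus at most $\kappa/3+O_n(\delta)$. Hence for $k\in J$, the $k$-th entry of $\hat g+(\beta-1)b$ is nonzero and has the sign of $\bar x_k$. It follows that
\begin{equation}\label{eq:aligned}
s_k=-R\,\sign\bar x_k\quad\forall\,k\in J,\qquad\text{where } R:=\|s\|_\infty\le4/3 .
\end{equation}
Next, convexity gives $\ip{\hat g-b}{x-a}\ge E(x)-E(a)>0$, and~\eqref{eq:sandwich} and~\eqref{eq:ghat} give $\ip{\hat g-b}{a-s}\ge(4/5-\|a\|_\infty)\|\hat g-b\|_1\ge1/2$. Therefore
\begin{equation}\label{eq:G}
\wg(x)\ge H'(E_0)/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the curvature of $F$ toward $s$.} Let $x':=x+\theta(s-x)$ and $v':=\ell(x')$. Since $\|s-x\|_\infty\le8/3$, we have $\|v'-v\|_\infty\le3\theta$, and so $D_F(x',x)\le6\theta$ for all $\theta\in[0,1]$.

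Now let $\theta\le\rho/20$. We apply Lemma~\ref{lem:smooth}(iv) with $t':=(1-\theta)t-\theta R\ge0.8\rho$. Let $\alpha$ occur in the sum there. Then $v_\alpha\ge t'-3\theta\ge0.6\rho$. By~\eqref{eq:near} and~\eqref{eq:aligned}, we get $\ell_\alpha(s)=-R+\epsilon_\alpha$ with $\epsilon_\alpha=O_n(\kappa)$, and so
\[
v'_\alpha-t'=(1-\theta)(v_\alpha-t)+\theta\epsilon_\alpha .
\]
If $v_\alpha>t$, then $v_\alpha-t\le\eta t$. Otherwise $v'_\alpha>t'$, and then $0\le t-v_\alpha\le\theta|\epsilon_\alpha|/(1-\theta)\le t|\epsilon_\alpha|$. In both cases $(v_\alpha-t)/t=O_n(\kappa)$, and
\[
\frac{v'_\alpha}{t'}-\frac{v_\alpha}{t}=\frac{\theta}{t'}\Big(\epsilon_\alpha+R\,\frac{v_\alpha-t}{t}\Big)=O_n(\kappa)\,\frac{\theta}{t'} .
\]
Hence $D_F(x',x)\le O_n(\kappa^2/\eta)\,\theta^2/\rho\le\theta^2/\rho$. Combining the two ranges of $\theta$, we obtain
\begin{equation}\label{eq:DF}
D_F(x',x)\le6\theta\min\{1,20\theta/\rho\}\le120\,\theta^q/\rho^{q-1},\qquad\forall\,\theta\in[0,1].
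\end{equation}

\smallskip\noindent\emph{Step 4: composition with $H$.} Let $E_1:=E(x')$. We have $E_0\le F(x)+\rho/4\le4\rho/3\le2$ and $|E_1-E_0|\le4\theta$. We claim that
\[
D_H(E_1,E_0)\le4|E_1-E_0|^q/E_0^{q-1}.
\]
If $E_0\le4\gamma$, this holds because $H'$ is $(q-1)$-H\"older with constant $\gamma^{1-q}$. If $E_0>4\gamma$, the left side is zero when $|E_1-E_0|\le E_0/2$ and is at most $|E_1-E_0|$ otherwise, which again gives the claim. Together with~\eqref{eq:DF}, this yields
\[
D(x,s,\theta)=H'(E_0)D_F(x',x)+D_H(E_1,E_0)\le(240+64)\,\theta^q/E_0^{q-1}.
\]
Moreover, $\subopt(x)=f(x)\le E_0-\gamma\le2$. Since $q-1\le1-r\le1$, it follows that $\subopt(x)^{1-r}\le2(E_0-\gamma)^{q-1}$. Finally, $((E_0-\gamma)/E_0)^{q-1}\le H'(E_0)$. By~\eqref{eq:G}, we conclude that
\[
D(x,s,\theta)\,\subopt(x)^{1-r}\le608\,\theta^qH'(E_0)\le1216\,\theta^q\,\wg(x).
\]
As $q\le2$, this proves~\eqref{eq:weak} with $M=2500$.
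\end{proof}

\subsection{The Lower Bound}

We first show that a query that misses the center $a_k$ sees no level beyond $k$. For a piece $\alpha$ of level $j$ and coordinate $i$, put $S_\alpha(z):=|(x-a_j)_i|+|y|$.

\begin{lemma}\label{lem:local}
Let $1\le k\le N$, and let $z=(x,y)\in\R^{n+1}$ satisfy $\|x-a_k\|_\infty\ge\tau c_{k-1}$. Then $\max_\alpha\ell_\alpha(z)>0$, $E(z)>2\gamma$, and every piece active at $z$ has level at most $k$. Moreover, any two active pieces $\alpha,\alpha'$ satisfy $|\ell_\alpha(z)-\ell_{\alpha'}(z)|<3\eta S_\alpha(z)$.
\end{lemma}

\begin{proof}
Let $V:=\nu(x-a_k,y)$. Then $V\ge\kappa\tau c_{k-1}=\tau^{9k+4}$, so $c_k$ and $\gamma$ are at most $\eta V$. The maximum over level $k$ is $\lambda_kV-c_k>0$. By Lemma~\ref{lem:smooth}(i), the number $t$ attached to $\ell(z)$ satisfies $t\ge(\lambda_k-2\eta)V$. By~\eqref{eq:centers}, a piece of level $j>k$ has value at most
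\[
(\lambda_k-\delta)(V+c_k/2)\le(\lambda_k-\delta+\eta)V<t,
\]
so it is inactive. By~\eqref{eq:tilt}, $E(z)\ge t-V/4>2\gamma$.

Let $\alpha=(j,i,\sigma_0,\sigma)$ be active and $S:=S_\alpha(z)$. Changing $(i,\sigma_0)$ increases $\ell_\alpha(z)$ by less than $\eta t$. Hence $|w_l(x-a_j)_l+\mu_ly|\le2S+2\eta t$ for every $l$, and so $\|x-a_j\|_\infty\le3S+2\eta t$. It follows that
\[
t<\ell_\alpha(z)\le2S+n\kappa(3S+2\eta t),
\]
and thus $t\le3S$. The last claim follows because all active values lie in $(t,(1+\eta)t]$.
\end{proof}

\begin{theorem}\label{thm:dual}
Let $q>1$ and $r\in[0,1)$ satisfy $r+q\le2$, and let $n\ge2$. There are a polytope $\calC\subseteq\R^{n+1}$ and a probability distribution on differentiable convex functions $f:\R^{n+1}\to\R$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every such $f$ satisfies $0\le f\le2$ on $\calC$, and $(f,\iota_\calC)$ satisfies the $(q,r)$-weak growth condition with $M=2500$.
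\item If a method makes at most $n/2$ queries and outputs $(\hat x,\hat u)$, then with probability at least $3/4$,
\[
\gap(\hat x,\hat u)\ge d(\hat u)-d^*>1/32 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the instances of Section~\ref{sec:instances}, so (i) is Lemma~\ref{lem:growth}. For (ii), we condition on the seed and assume that the method is deterministic and makes exactly $N$ queries.

\smallskip\noindent\emph{Auxiliary runs.} For a sequence $I=(i_1,\ldots,i_N)\in\{1,\ldots,n\}^N$, let $I_k:=\{i_1,\ldots,i_k\}$, with $I_0:=\emptyset$. Let $\ell^{I,k}$ be the subvector of $\ell$ formed by the pieces with level at most $k$ and coordinate in $I_k$, and put
\[
f^{I,k}(z):=\Lambda(\ell^{I,k}(z))-\ip{b}{x}-(2-1/q)\gamma .
\]
In the \emph{$I$-run} of the method, the $k$-th query is answered by the oracle of $f^{I,k}$. Denote the queries of this run by $z^I_k=(x_k^I,y_k^I)$ and its dual output by $(u^I,u^I_y)\in\R^n\times\R$. The query $z_k^I$ depends only on $i_1,\ldots,i_{k-1}$, on $\xi_1,\ldots,\xi_{k-1}$ and on $(w_i,\mu_i)_{i\in I_{k-1}}$. The output does not depend on $(w_i,\mu_i)_{i\notin I_N}$.

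\smallskip\noindent\emph{Bad events.} For a fixed $I$, consider the following events.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} For some $k$, $\|x^I_k-a_k\|_\infty<\tau c_{k-1}$.
\item\label{B2} For some $k$, some piece $\alpha$ with coordinate $i\notin I_{k-1}$ and some piece $\alpha'$ with a coordinate other than $i$, we have $|\ell_\alpha(z_k^I)-\ell_{\alpha'}(z_k^I)|<3\eta S_\alpha(z_k^I)$.
\item\label{B3} $u^I_i+b_i\ge1/(8n)$ for some $i\notin I_N$, and $\big|u^I_y-\sum_l(u^I_l+b_l)\mu_l/w_l\big|\le n\kappa$.
\end{enumerate}
We bound their probabilities for fixed indices. In~\ref{B1}, condition on all parameters except $\xi_k$. Then $x_k^I$ is fixed, and the first entry of $a_k$ is uniform on an interval of length $c_{k-1}/8$. The probability is at most $16\tau$.

In~\ref{B2}, condition on all parameters except $(w_i,\mu_i)$. Then $z_k^I$, $\ell_{\alpha'}(z^I_k)$ and $S:=S_\alpha(z_k^I)$ are fixed, and the event is empty if $S=0$. If $S>0$, then $w_i$ or $\mu_i$ has a coefficient of modulus at least $S/4$ in $\ell_\alpha(z^I_k)$. So this variable has a density bounded by $4/(\delta S)$, and the probability is at most $24\eta/\delta=24\tau$.

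In~\ref{B3}, condition on all parameters except $\mu_i$. The output is then fixed, and if $u_i^I+b_i\ge1/(8n)$, the coefficient of $\mu_i$ has modulus at least $1/(16n)$. The probability is at most $32n^2\kappa$.

A union bound over all indices and all $n^N$ sequences $I$ gives total probability $O_n(\tau)\le1/4$. From now on, assume that no bad event occurs for any $I$.

\smallskip\noindent\emph{The true run is an auxiliary run.} Suppose that $i_1,\ldots,i_{k-1}$ have been chosen so that the first $k-1$ answers for $f$ agree with those of every $I$-run with this prefix. Then the $k$-th true query is $z^I_k$. Since~\ref{B1} fails, Lemma~\ref{lem:local} applies to it. Since~\ref{B2} fails, the active pieces involve at most one coordinate outside $I_{k-1}$. Let $i_k$ be this coordinate, or any coordinate if there is none. Then $\ell^{I,k}$ contains all active pieces, and $E(z_k^I)>2\gamma$. By~\eqref{eq:f} and Lemma~\ref{lem:smooth}(iii), $f$ and $f^{I,k}$ have the same value and gradient at $z_k^I$. By induction, the true output is $\hat u=(u^I,u_y^I)$ for some $I$.

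\smallskip\noindent\emph{The output is far from optimal.} We may assume that $f^*(\hat u)<+\infty$. Let $\bar z:=(-\mu_1/w_1,\ldots,-\mu_n/w_n,1)$. In the direction $\bar z$, each $\ell_\alpha$ has slope at most $n\kappa$ in modulus, and $\ip{b}{x}+\zeta y$ is constant. Since $\Lambda$ and $H$ are $1$-Lipschitz,
\[
f(\vartheta\bar z)\le f(0)+\zeta\vartheta+n\kappa|\vartheta|,\qquad\forall\,\vartheta\in\R .
\]
Finiteness of $f^*(\hat u)$ now gives $|\ip{\hat u}{\bar z}-\zeta|\le n\kappa$, which is the second inequality in~\ref{B3}. As~\ref{B3} fails, $u_i^I<-1/(8n)$ for each $i\notin I_N$. There are at least $n/2$ such indices, so $\|u^I\|_1>1/16$. Using $d^*=0$, $f(a,0)=0$ and~\eqref{eq:sandwich}, we obtain
\[
d(\hat u)-d^*\ge\ip{u^I}{a}+\tfrac45\|u^I\|_1\ge\tfrac12\|u^I\|_1>1/32.\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:bundle}
Theorem~\ref{thm:dual} also limits every lower bound on $P^*$ that follows from convexity and the oracle answers. For queries $z_k$ with gradients $g_k$, the best such bound is
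\[
\underline P:={\min}_{z\in\calC}\,{\max}_k\,\{f(z_k)+\ip{g_k}{z-z_k}\}.
\]
By the minimax theorem and the convexity of $f^*$, we have $\underline P\le-d(\bar g)$ for a convex combination $\bar g$ of the $g_k$ that the method can compute. Hence after $n/2$ queries, $\underline P<P^*-1/32$ with probability at least $3/4$. This covers the best Wolfe gap of~\cite{Zhao}, the best duality gap of~\cite{Pena} and all averaging schemes, with any step sizes. The conclusion also holds for the restriction of $f$ to $y=0$, on the full-dimensional polytope $\calC_0$. The coordinate $y$ is needed only to exclude dual points that are guessed without being verified.
\end{remark}

\begin{remark}
The order $n$ is best possible for functions with values in $[0,2]$ on $\calC$. The center-of-gravity method has relative error at most $\varrho:=(1-1/e)^{K/n}$ after $K$ queries~\cite{NY}. The piecewise affine model in Remark~\ref{rmk:bundle} produces the same answers as $f$, so this guarantee applies to the model as well. It yields $\min_kf(z_k)-\underline P\le2\varrho/(1-\varrho)$, and so $O(n\log(1/\varepsilon))$ queries give a duality gap of $\varepsilon$. At a fixed accuracy, the weak growth condition thus saves at most a constant factor over assuming convexity alone.
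\end{remark}

\begin{remark}
The instances above have very large curvature constants, and this is unavoidable. Under the $(q,0)$-strong growth condition with constant $M_0$, the duality gap is $O(M_0k^{-(q-1)})$ by~\cite[Theorem~1]{Pena}. Theorem~\ref{thm:dual} says that for $r+q\le2$, any guarantee on the duality gap must involve such an additional quantity, or the dimension.
\end{remark}

\section{Optimality of the Generalized FW Method for $q\le2$}\label{sec:primal}

We next bound $N_{\rm opt}(\varepsilon)$ from below. The instances will even satisfy the strong growth condition. We start from a shifted maximum as in~\cite{NY,GN}, hidden by random sign vectors as in~\cite{DG}. The notation of Section~\ref{sec:instances} is no longer in force.

Let $m$ and $B$ be positive integers, $\Delta:=1/(16m)$, and $R_i:=1-4i\Delta\in[3/4,1)$ for $1\le i\le m$. Write $x=(x^1,\ldots,x^m)\in(\R^B)^m$, and let
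\[
\calC:=\{x:\|x^i\|_\infty\le R_i\ \ \forall\,i\},\qquad v_i(x):=R_i+\ip{\zeta^i}{x^i}/B,
\]
where $\zeta^1,\ldots,\zeta^m\in\{\pm1\}^B$. On $\calC$, the vector $v(x)$ ranges over $\prod_i[0,2R_i]$. Define
\[
\omega(t):=\frac{t_+^2}{2}+\frac{(t-\Delta)_+^2}{2\Delta},\qquad\Phi(v):=\min_{\sigma\in\R}\Big\{\sigma+\sum_i\omega(v_i-\sigma)\Big\}.
\]
The minimizer $\sigma$ is the unique number for which the weights $\pi_i:=\omega'(v_i-\sigma)$ sum to one. As in Lemma~\ref{lem:smooth}, $\Phi$ is convex and differentiable with gradient $\pi$, and entries $v_i\le\sigma$ can be deleted without effect. Since $\omega'(2\Delta)>1$,
\begin{equation}\label{eq:Phi}
{\max}_i\,v_i-2\Delta<\sigma\le\Phi(v)\le{\max}_i\,v_i .
\end{equation}
Testing an arbitrary $\sigma'$ in the definition of $\Phi(v')$ and using $\sum_i\pi_i=1$ gives
\begin{equation}\label{eq:DPhi}
D_\Phi(v',v)\le\sum_iD_\omega(v_i'-\sigma',v_i-\sigma).
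\end{equation}
Let $\chi(0)=0$ and $\chi'(t)=\min\{1,8t_+\}$, so that $\chi(t)=t-1/16$ for $t\ge1/8$. Put
\[
L(v):=\frac14+\Delta\sum_iv_i,\qquad F:=L+\chi(\Phi-L).
\]
Let $f(x):=F(v(x))$ on the cube $[-1,1]^{mB}$ and $f:=+\infty$ elsewhere. This function is closed and convex, and it is differentiable on the open cube, which contains $\calC$. With $\lambda:=\chi'(\Phi(v)-L(v))$, we have
\begin{equation}\label{eq:gradF}
\nabla F(v)=\lambda\pi+(1-\lambda)\Delta\one\ge0,\qquad\|\nabla F(v)\|_1\le1 .
\end{equation}
In particular, $\min_\calC f=F(0)=1/4$.

\begin{lemma}\label{lem:chain}
Let $\Psi=\iota_\calC$. For every $x\in\calC$, every FW point $s$ at $x$ and every $\theta\in[0,1]$, we have $\wg(x)\le2$ and $D(x,s,\theta)\le32\,\theta\min\{1,40m\theta\}\,\wg(x)$.
\end{lemma}

\begin{proof}
Write $v:=v(x)$, $w:=v(s)$, $v':=(1-\theta)v+\theta w$, $G:=\wg(x)$ and $D:=D(x,s,\theta)$. We have $w_i=0$ whenever $\partial_iF(v)>0$. Hence $G=\ip{\nabla F(v)}{v}\le2$. The function $\Phi-L$ is $(17/16)$-Lipschitz in $\|\cdot\|_\infty$, the function $\chi'$ is $8$-Lipschitz, and $\|v'-v\|_\infty\le2\theta$. Therefore
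\[
D\le D_\Phi(v',v)+19\theta^2 .
\]
We use~\eqref{eq:DPhi} with $\sigma':=(1-\theta)\sigma$, so that $v_i'-\sigma'=(1-\theta)(v_i-\sigma)+\theta w_i$. If $w_i=0$, the $i$-th term is at most $4\Delta\theta^2$: it vanishes when $v_i\le\sigma$, and otherwise $v_i-\sigma<2\Delta$ and $\omega'$ is $(2/\Delta)$-Lipschitz. Note also that $\max_iv_i>1/4$ implies $\ip{\pi}{v}\ge\sigma\ge1/8$.

\emph{Case $\lambda<1$.} Here $w=0$ by~\eqref{eq:gradF}. So $F(v')\le F(v)$, that is, $D\le\theta G$. If $\max_iv_i\le1/4$, then $\lambda=0$ and $F=L$ at $v$ and $v'$, so $D=0$. Otherwise $G\ge\lambda/8+(1-\lambda)\Delta/4\ge1/(64m)$, and $D\le20\theta^2\le1280m\theta^2G$.

\emph{Case $\lambda=1$.} Here $\max_iv_i\ge\Phi(v)>1/4$, so $G\ge1/8$. By~\eqref{eq:gradF}, $D\le4\theta\le32\theta G$. If $\theta>\Delta/2$, this also gives $D\le1024m\theta^2G$. Let $\theta\le\Delta/2$. An index with $w_i\neq0$ has $\pi_i=0$, so $v_i\le\sigma$ and $v_i'-\sigma'\le2\theta\le\Delta$. Its term in~\eqref{eq:DPhi} is therefore at most $2\theta^2$. Thus $D\le2m\theta^2+19\theta^2\le168m\theta^2G$.
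\end{proof}

\begin{theorem}\label{thm:primal}
Let $q\in(1,2]$, $r\in[0,1)$ and $N\ge1$. There are a box $\calC$ of dimension $O(N^3\log(N+1))$ and a distribution on convex objectives with the following properties. With $\Psi=\iota_\calC$, each instance satisfies~\ref{A1}, the $(q,r)$-strong growth condition with $M=1$, and $\subopt\le1$ on $\calC$. With probability at least $3/4$, the output $\hat x$ of any method with $N$ queries satisfies
\[
\subopt(\hat x)\ge\tfrac18\,2560^{-\frac{1}{1-r}}\,(N+1)^{-\frac{q-1}{1-r}} .
\]
\end{theorem}

\begin{proof}
Let $m:=N+1$ and $B:=\lceil8\Delta^{-2}\ln(8m^2)\rceil$, and draw the $\zeta^i$ independently and uniformly. The objective is $cf$, where $2c:=(2560\,m^{q-1})^{-1/(1-r)}$. By Lemma~\ref{lem:chain}, the scaled problem has $\subopt\le\wg\le2c\le1$ on $\calC$, and
\[
D(x,s,\theta)\le1280\,m^{q-1}\theta^q\,\wg(x)\le1280\,m^{q-1}(2c)^{1-r}\theta^q\,\wg(x)^r\le\frac{\theta^q}{q}\,\wg(x)^r .
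\]
It remains to show that the error for the unscaled problem is at least $1/4$ with probability at least $3/4$.

Call a point $x$ of the cube \emph{$k$-blind} if $|v_i(x)-R_i|\le\Delta/2$ for all $i\ge k$. At such a point, \eqref{eq:Phi} gives $\Phi\ge3/4-5\Delta/2\ge19/32$, while $L\le3/8$. Hence $f=\Phi-1/16>1/2$ at and near $x$ in the cube. Moreover, $v_i\le v_k-3\Delta<\sigma$ for all $i>k$. So the oracle answer at $x$ is that of the function $f_k:=\Phi(v_1,\ldots,v_k)-1/16$ on the cube, which involves only $\zeta^1,\ldots,\zeta^k$.

Fix the seed and consider the run in which the $k$-th query is answered by $f_k$. Regard its output as the $m$-th query. The $k$-th query is independent of $\zeta^k,\ldots,\zeta^m$. By Hoeffding's inequality, with probability at least $1-2m^2e^{-B\Delta^2/8}\ge3/4$, for every $k$ the $k$-th query is $k$-blind or lies outside the cube. On this event the run coincides with the true run, by induction on $k$. Its output is then infeasible or has $f(\hat x)>1/2=\min_\calC f+1/4$.
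\end{proof}

Combining the bounds, we obtain~\eqref{eq:main}.

\begin{corollary}
Let $q\in(1,2]$ and $r\in[0,1)$. As $\varepsilon\downarrow0$, we have $N_{\rm opt}(\varepsilon)=\Theta(\varepsilon^{-p})$, and if $r+q>2$, then $N_{\rm gap}(\varepsilon)=\Theta(\varepsilon^{-p})$. The implied constants depend only on $q$ and $r$. If $r+q\le2$, then $N_{\rm gap}(\varepsilon)=+\infty$ for all $\varepsilon\le2500^{-1/(1-r)}/32$.
\end{corollary}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:upper}, Theorem~\ref{thm:primal} and $N_{\rm gap}\ge N_{\rm opt}$. For the last one, multiply the functions of Theorem~\ref{thm:dual} by $2500^{-1/(1-r)}$, take $x_0=0$ and let $n\to\infty$.
\end{proof}

\section{The Regime $q>2$}

Finally, we show that for constrained problems, the restriction $q\le2$ excludes only trivial instances.

\begin{theorem}\label{thm:rigid}
Let $\Psi=\iota_\calC$ for a nonempty compact convex set $\calC$, and let the $(q,r)$-weak growth condition hold for some $q>2$. Then $\nabla f$ is constant on $\calC$. In particular, $\gap(s_0,\nabla f(x_0))=0$, so one query suffices.
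\end{theorem}

\begin{proof}
The function $\phi(x):=\wg(x)-\subopt(x)=d(\nabla f(x))-d^*$ is nonnegative and continuous on $\calC$, and it vanishes at the optimal solutions. Fix $x_0\in\calC$ and $h>0$, and let $\theta\in(0,1/2]$ satisfy $M\theta^{q-1}\le h^{1-r}$. Run~\eqref{eq:FW} with the constant step $\theta$ as long as $h_k:=\subopt(x_k)\ge h$. Write $g_k:=\nabla f(x_k)$ and $G_k:=\wg(x_k)$. By~\eqref{eq:identity} and~\eqref{eq:weak},
\[
h_k-h_{k+1}\ge\theta G_k/2\ge\theta h/2,
\]
so the run is finite.

We have $x_k-s_k\in\partial d(g_k)$. Also, $D(x_k,s_k,\cdot)$ is convex and nonnegative, and its derivative at $\theta$ is $\ip{g_{k+1}-g_k}{s_k-x_k}$. Hence
\[
\phi(x_k)-\phi(x_{k+1})\le\ip{g_{k+1}-g_k}{s_k-x_k}\le\frac{D(x_k,s_k,2\theta)}{\theta}\le\frac{2^qM\theta^{q-2}}{h^{1-r}}\,(h_k-h_{k+1}).
\]
Summing over the run gives
\[
\phi(x_0)\le\sup\{\phi(x):\subopt(x)<h\}+2^qM\theta^{q-2}h^{r-1}h_0 .
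\]
Let $\theta\downarrow0$ and then $h\downarrow0$. By compactness, $\phi(x_0)=0$. So $\gap(x^*,g_0)=0$ for any optimal solution $x^*$, which forces $g_0\in\partial f(x^*)=\{\nabla f(x^*)\}$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:dual}, \ref{thm:primal} and~\ref{thm:rigid}, with Lemma~\ref{lem:upper}, determine both complexities for all $(q,r)$ when $\Psi$ is an indicator function. Theorem~\ref{thm:rigid} does not extend to general $\Psi$, because a strongly convex $\Psi$ can make $D(x,s,\theta)$ negative for small $\theta$. For general $\Psi$ and $q>2$, Lemma~\ref{lem:upper} still applies, but we do not know whether its exponent is optimal.
\end{remark}

\end{document}
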